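\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\convd}{\overset{d}{\longrightarrow}}

\title{A coupling proof of bootstrap FDP control\\ in multivariate linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
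In this article we give a short proof of the theorem of \citet{DTN} that the residual bootstrap asymptotically controls the joint error rate, and hence the False Discovery Proportion (FDP) over all subsets of hypotheses, in the multivariate linear model. By sorting the subjects according to a hidden uniform label, we pair each bootstrap sample with an independent repetition of the experiment. The ordinary central limit theorem then handles the observed and bootstrapped statistics together, and a moment identity gives the error rate. The proof needs no triangular arrays, no conditional weak convergence, no theory of the Mallows metric and no convergence of quantiles. It requires only second moments and allows discrete covariates. We also recover the step-down result and the almost sure consistency of the bootstrap.
\end{abstract}

\section{Introduction}

A brain imaging or gene expression study often fits the same linear model at thousands of locations and tests several contrasts at each of them. The investigator then selects a cluster of voxels or a list of genes and asks how many of its members are false discoveries. Post hoc inference answers this question with a bound that holds for all selections at once \citep{GW,GS}. \citet{BNR} derived such bounds from control of the joint error rate (JER), which they calibrated by randomization.

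The invariance needed for randomization is generally lost in a linear model with several covariates. \citet{DTN}, henceforth DTN, used the residual bootstrap instead. Their main result (their Theorem 4.1) is that this controls the JER asymptotically.

The proofs that we know of have two stages. The first is a limit theorem for the law of the bootstrap statistic given the data. DTN approach it through the Lindeberg theorem, moment bounds for the resampled residuals and a triangular law of large numbers. It can also be taken from \citet{Eck}, who extended the Mallows metric arguments of \citet{BF} and \citet{Freedman} to vector responses. The second stage transfers this limit to the Monte Carlo quantile and from there to the error rate, as in DTN's Theorem 3.3 or Section 4 of \citet{BK}.

In this work we bypass both stages. Suppose that we could repeat the experiment $B$ times with the same design and fresh noise. The observed statistic would then be one of $B+1$ exchangeable ones, as in a Monte Carlo test \citep{Dwass}. We construct these repetitions explicitly, in such a way that the bootstrap samples are close to them in mean square. Only sums of i.i.d.\ variables then remain to be studied.

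Several of the ideas have earlier sources. Comparing the bootstrap with the truth through a mean square coupling is due to \citet{BF} and \citet{Freedman}. Sorting by latent labels, and Lemma \ref{lem:coupling} in essence, are familiar from the sampling of graphons \citep[Theorem 2.14(a)]{BCCZ}. Studying a conditional law through the joint law of replicates goes back to \citet{Hoeffding} and was developed for the bootstrap by \citet{BK}. Our contribution is to combine these ideas into a direct proof, which uses none of the results of those papers.

Proofs are given in the Appendix. The complete proof of the main theorem consists of Appendices \ref{A:coupling}, \ref{A:joint} and \ref{A:main}.

\section{Notation and general framework}

\subsection{Random Fields on a Lattice}

Let $\mathcal V$ be a set of $V<\infty$ points. We identify an $L$-dimensional random field $Z$ on $\mathcal V$ with the random $L\times V$ matrix whose columns are $Z(v)$. In particular one-dimensional fields are row vectors. We write $\cG(0,\cc)$ for the law of the centred Gaussian field with $\operatorname{cov}(Z(v),Z(w))=\cc(v,w)$, which may be singular. The Euclidean norm of a vector or matrix is $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $L^2([0,1];\RR^V)$.

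\subsection{Linear Model Framework}

For $n>p$ subjects we observe $X_n$ and
\[
Y_n=X_n\beta+E_n,
\]
where $\beta\in\RR^{p\times V}$, the design $X_n$ has rows $x_1^T,\dots,x_n^T$ and the noise $E_n$ has rows $\epsilon_1,\dots,\epsilon_n$. Let $r_n\le p$ be the rank of $X_n$ and let $P_n$ be the orthogonal projection onto its column space. Put
\[
\Sigma_n=\frac{X_n^TX_n}{n},\qquad
\hat\beta_n=(X_n^TX_n)^{-1}X_n^TY_n,\qquad
\hat\sigma_n^2(v)=\frac{\|(I_n-P_n)Y_n(v)\|^2}{n-r_n}.
\]
Fix non-zero contrasts $c_1,\dots,c_L\in\RR^p$. The hypotheses $c_l^T\beta(v)=0$ are indexed by $(l,v)\in\cH=\{1,\dots,L\}\times\mathcal V$, and $\cN\subset\cH$ indexes the true ones. We take $\cN$ to be non-empty, since otherwise no false discovery can occur. The test statistics and $p$-values are
\[
T_{n,l}(v)=\frac{c_l^T\hat\beta_n(v)}{\hat\sigma_n(v)\sqrt{c_l^T(X_n^TX_n)^{-1}c_l}},
\qquad
p_{n,l}(v)=2-2\Phi_{n-r_n}(|T_{n,l}(v)|),
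\]
where $\Phi_d$ is the CDF of the $t$-distribution with $d$ degrees of freedom. Any statistic whose formula is undefined is set to zero. This happens with vanishing probability in what follows.

\subsection{Bounds on the False Discovery Proportion}

A \textbf{template family} consists of continuous, strictly increasing functions $t_1,\dots,t_K$ on $[0,1]$ with $t_k(0)=0$. So that $t_k^{-1}$ can be applied to every $p$-value, we fix an extension of each $t_k$ to an increasing bijection of $[0,\infty]$. For the linear template $t_k(\lambda)=\lambda k/|\cH|$ one keeps the same formula.

Given $\pi\in[0,1]^{\cH}$ and $H\subset\cH$, let $\pi_{(k:H)}$ be the $k$th smallest of the entries indexed by $H$, and define
\[
f_H(\pi)=\min_{1\le k\le K\wedge|H|}t_k^{-1}(\pi_{(k:H)}),\qquad f_\emptyset=\infty .
\]
Thus $f_H(p_n)$ is the quantity that DTN call $f_{n,H}(T_n)$. For non-empty $H$ the function $f_H$ is continuous, and
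\begin{equation}\label{eq:mono}
f_H\le f_{H'}\quad\text{whenever } H'\subset H .
\end{equation}
For $\lambda\geq0$ let $R_k(\lambda)=\{(l,v):p_{n,l}(v)\le t_k(\lambda)\}$ and
\[
\overline V_\lambda(H)=\min_{1\le k\le K}\bigl(|H\setminus R_k(\lambda)|+k-1\bigr)\wedge|H| .
\]
The next lemma is the interpolation argument of \citet{BNR}.

\begin{lemma}\label{lem:interp}
For any $\lambda$, possibly random, the following are equivalent:
\begin{enumerate}
\item[(i)] $f_\cN(p_n)>\lambda$;
\item[(ii)] $|R_k(\lambda)\cap\cN|\le k-1$ for all $1\le k\le K$;
\item[(iii)] $|H\cap\cN|\le\overline V_\lambda(H)$ for all $H\subset\cH$.
\end{enumerate}
\end{lemma}

The \textbf{joint error rate} is the probability that (ii) fails, namely $\PP(f_\cN(p_n)\le\lambda)$. When (ii) holds, $\overline V_\lambda(H)/|H|$ bounds the FDP of every non-empty $H$.

\section{Bootstrapping in the Linear Model}

\subsection{Bootstrapping}\label{S:boot}

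Let $J_n$ be the $n\times n$ matrix with all entries $1/n$. The centred residuals $e_1,\dots,e_n$ are the rows of
\[
(I_n-J_n)(I_n-P_n)Y_n=(I_n-J_n)(I_n-P_n)E_n .
\]
Independently for each $b\ge1$, the $n$ rows of $E_n^b$ are drawn from them uniformly with replacement. Regressing $X_n\hat\beta_n+E_n^b$ on $X_n$ gives $\hat\beta_n^b$. Set
\[
\hat\sigma_n^b(v)=\frac{\|(I_n-J_n)E_n^b(v)\|}{\sqrt n},\qquad
T_{n,l}^b(v)=\frac{c_l^T(\hat\beta_n^b-\hat\beta_n)(v)}{\hat\sigma_n^b(v)\sqrt{c_l^T(X_n^TX_n)^{-1}c_l}} .
\]
We give the original experiment the index $b=0$. That is, $E_n^0=E_n$, $\hat\sigma_n^0=\hat\sigma_n$, and $T_n^0$ is $T_n$ with $\hat\beta_n-\beta$ in place of $\hat\beta_n$. Note that $T_n^0=T_n$ on $\cN$. For $b\geq0$ let $p_n^b=2-2\Phi_{n-r_n}(|T_n^b|)$, entry by entry.

\begin{remark}
DTN centre the residuals in their proofs and in their discussion, although the definition in their Section 3.1 omits this step. Centring changes nothing if the model has an intercept. In general their results need it; see Appendix \ref{A:centre}.
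\end{remark}

\subsection{Convergence Results}\label{S:conv}

All of our limit results are proved under the following assumption.

\begin{assumption}\label{ass}
a) The $x_i$ are i.i.d., $\EE\|x_1\|^2<\infty$ and $\Sigma_X=\EE[x_1x_1^T]$ is invertible.

b) The $\epsilon_i$ are i.i.d., centred and independent of $(x_i)_{i\ge1}$. Their covariance $\cc_\epsilon$ satisfies $0<\sigma^2(v):=\cc_\epsilon(v,v)<\infty$ for every $v$.
\end{assumption}

This is weaker than DTN's Assumption 1, in which centring of the noise is implicit. They require $2+\delta$ moments of $x_1$, four moments of $\epsilon_1$, and a bounded density for $x_1$, which forces $\Sigma_X$ to be invertible. Their condition $r_n=o(n)$ holds automatically.

We now construct the coupling. Every law on $\RR^V$ is the image of the uniform law on $[0,1]$ under some Borel map $g$ \citep[Lemma 3.22]{Kallenberg}. We may therefore suppose that
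\[
\epsilon_i=g(u_i^0),
\]
where the \textbf{labels} $u_i^b$, $i\ge1$, $b\ge0$, are i.i.d.\ uniform and independent of the design. Let $\cD$ be the $\sigma$-field generated by $(x_i,u_i^0)_{i\ge1}$, and write $\PP^*$ and $\EE^*$ for probability and expectation given $\cD$.

For $0<s\le1$, let $Q_n(s)$ be the $\lceil ns\rceil$th smallest of $u_1^0,\dots,u_n^0$. Define
\[
g_n(s)=e_j\quad\text{when } Q_n(s)=u_j^0 .
\]
This step function lists the centred residuals in the order of their labels, each on an interval of length $1/n$. Evaluating it at an independent uniform variable therefore draws a residual at random. So we may take
\begin{equation}\label{eq:coupling}
E_n^b\ \text{ to have rows } g_n(u_i^b)\quad(b\ge1),\qquad
\tilde E_n^b\ \text{ to have rows } g(u_i^b)\quad(b\ge0).
\end{equation}
For each $n$, the data and the $E_n^b$ have exactly the joint law prescribed in Section \ref{S:boot}. The matrices $\tilde E_n^1,\tilde E_n^2,\dots$ are independent repetitions of the noise $\tilde E_n^0=E_n$. The distance between $E_n^b$ and $\tilde E_n^b$ is governed by a single number.

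\begin{lemma}\label{lem:coupling}
$\Delta_n:=\|g_n-g\|_2\to0$ almost surely.
\end{lemma}

Let $\cc'(v,w)$ be the $L\times L$ matrix with entries
\[
\cc'(v,w)_{ll'}=\frac{\cc_\epsilon(v,w)}{\sigma(v)\sigma(w)}\cdot
\frac{c_l^T\Sigma_X^{-1}c_{l'}}{\sqrt{c_l^T\Sigma_X^{-1}c_l}\,\sqrt{c_{l'}^T\Sigma_X^{-1}c_{l'}}} .
\]
Every entry of a $\cG(0,\cc')$ field is standard normal.

\begin{theorem}[Joint convergence]\label{thm:joint}
For each $B\geq1$,
\[
(T_n^0,T_n^1,\dots,T_n^B)\convd(G^0,G^1,\dots,G^B),
\]
where the $G^b$ are independent with law $\cG(0,\cc')$.
\end{theorem}

This is all that error control requires. For completeness, we also derive DTN's Theorems 3.1 and 3.2 from the same coupling.

\begin{theorem}[Bootstrap convergence]\label{thm:as}
Conditionally on almost every data sequence, for each $b\ge1$,
\[
\sqrt n(\hat\beta_n^b-\hat\beta_n)\convd\cG(0,\cc_\epsilon\Sigma_X^{-1}),\qquad
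\hat\sigma_n^b\overset{\PP}{\longrightarrow}\sigma,\qquad
T_n^b\convd\cG(0,\cc').
\]
\end{theorem}

\section{Joint error rate control in the linear model}

\subsection{Joint error rate control}

For $0<\alpha<1$ and $H\subset\cH$, the bootstrap $\alpha$-quantile $\lambda^*_{\alpha,n,B}(H)$ is the $\lceil\alpha B\rceil$th smallest of $f_H(p_n^1),\dots,f_H(p_n^B)$. The main result is DTN's Theorem 4.1, here under weaker assumptions.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $\cN\subset H\subset\cH$. Then both of the limits below exist, and
\[
\lim_{n\to\infty}\lim_{B\to\infty}\PP\bigl(f_\cN(p_n)\le\lambda^*_{\alpha,n,B}(H)\bigr)\le\alpha ,
\]
with equality if $H=\cN$.
\end{theorem}

Taking $H=\cH$ and applying Lemma \ref{lem:interp} gives simultaneous FDP control.

\begin{corollary}
With $\lambda=\lambda^*_{\alpha,n,B}(\cH)$,
\[
\lim_{n\to\infty}\lim_{B\to\infty}\PP\bigl(|H\cap\cN|\le\overline V_\lambda(H)\text{ for all }H\subset\cH\bigr)\ge1-\alpha .
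\]
\end{corollary}

\subsection{Bootstrap step-down procedure}

DTN also use a step-down procedure, following \citet{RW} and \citet{BNR}. It starts from $H^{(0)}=\cH$ and iterates
\[
H^{(j)}=\bigl\{(l,v):p_{n,l}(v)\ge t_1\bigl(\lambda^*_{\alpha,n,B}(H^{(j-1)})\bigr)\bigr\}.
\]
By \eqref{eq:mono} and induction these sets decrease, so they stabilize at some $\hat H_n$. The following is their Theorem 4.3, which we state with upper limits.

\begin{theorem}\label{thm:step}
With $\lambda=\lambda^*_{\alpha,n,B}(\hat H_n)$,
\[
\limsup_{n\to\infty}\limsup_{B\to\infty}\PP\bigl(f_\cN(p_n)\le\lambda\bigr)\le\alpha .
\]
By Lemma \ref{lem:interp}, the same bound holds for the probability that $|H\cap\cN|>\overline V_\lambda(H)$ for some $H\subset\cH$.
\end{theorem}

\begin{remark}
The results and their proofs are unchanged for the one-sided $p$-values $1-\Phi_{n-r_n}(T_{n,l}(v))$.
\end{remark}

\section{Discussion}

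We have proved Theorem \ref{thm:main} with one coupling lemma, one application of the i.i.d.\ central limit theorem to the statistics, and one calculation with the binomial distribution. The other tools are the law of large numbers, the Glivenko--Cantelli theorem, the density of continuous functions in $L^2$ and the basic properties of weak convergence.

Relative to DTN, the single estimate \eqref{eq:close} replaces the verification of Lindeberg's condition, the fourth moment bound, the convergence of the bootstrap covariance and the triangular law of large numbers. The identity \eqref{eq:moments} replaces their theorem on quantile consistency. We also avoid their Lemma B.3, which asserts that $\|P_nE_n\|\to0$ in probability. That statement does not hold as written, since $\|P_nE_n(v)\|^2/\sigma^2(v)$ has a $\chi^2_p$ law for Gaussian noise and a full rank design. We need only $n^{-1/2}\|P_nE_n\|\to0$.

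The proof of \citet{Eck} is closer to ours in spirit, as $\Delta_n$ is an upper bound for the Mallows distance that he studies. It uses a comparison theorem and six lemmas, which in turn rely on Lemmas 8.4--8.6, 8.8 and 8.9 of \citet{BF}, and it completes only the first of the two stages described in the introduction. An explicit coupling makes this theory unnecessary. It also treats the numerator and denominator of the $t$-statistic together, and it places all of the replicates on the same space as the data. This is what allows the ordinary central limit theorem to give their joint law.

The order of the limits in $n$ and $B$ turns out not to matter for error control (Proposition \ref{prop:B}). As in DTN, however, $p$, $L$ and $V$ are fixed, and we make no claim about dimensions that grow with $n$.

\appendix

\section{Consistency of the bootstrap in the linear model}

\subsection{Proof of Lemma \ref{lem:coupling}}\label{A:coupling}

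All limits in this proof are almost sure. We compare $g_n$ with $g\circ Q_n$, the step function that lists the true errors in the order of their labels.

By the strong law, $\Sigma_n\to\Sigma_X$, $X_n^TE_n/n\to0$ and $\bar\epsilon_n=n^{-1}\sum_{i\le n}\epsilon_i\to0$. So $\Sigma_n$ is eventually invertible, and
\begin{equation}\label{eq:proj}
\frac{\|P_nE_n\|^2}{n}=\tr\Bigl[\Bigl(\frac{X_n^TE_n}{n}\Bigr)^T\Sigma_n^{-1}\frac{X_n^TE_n}{n}\Bigr]\to0 .
\end{equation}
The matrix of centred residuals is $E_n-J_nE_n-(I_n-J_n)P_nE_n$, and $I_n-J_n$ is an orthogonal projection. Hence
\[
\|g_n-g\circ Q_n\|_2\le\|\bar\epsilon_n\|+n^{-1/2}\|P_nE_n\|\to0 .
\]
Next, for any continuous $h:[0,1]\to\RR^V$,
\[
\|g\circ Q_n-g\|_2\le\|(g-h)\circ Q_n\|_2+\|h\circ Q_n-h\|_2+\|h-g\|_2 .
\]
The square of the first term is $n^{-1}\sum_{i\le n}\|(g-h)(u_i^0)\|^2$, which tends to $\|g-h\|_2^2$ by the strong law. The second term tends to zero, since $Q_n(s)\to s$ uniformly by the Glivenko--Cantelli theorem. Thus $\limsup_n\Delta_n\le2\|g-h\|_2$. Let $h$ run through a sequence that converges to $g$ in $L^2$. \qed

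\subsection{Proof of Theorem \ref{thm:joint}}\label{A:joint}

Let $b\geq1$ and $D_n^b=E_n^b-\tilde E_n^b$. Given $\cD$, the rows $(g_n-g)(u_i^b)$ of $D_n^b$ are i.i.d.\ with mean square $\Delta_n^2$. They are centred, because $g_n$ and $g$ both integrate to zero. Therefore, almost surely,
\begin{equation}\label{eq:close}
\EE^*\|n^{-1/2}X_n^TD_n^b\|^2=\tr(\Sigma_n)\Delta_n^2\to0,\qquad
\EE^*\|n^{-1/2}D_n^b\|^2=\Delta_n^2\to0 .
\end{equation}
By Markov's inequality both matrices tend to zero in $\PP^*$-probability. By bounded convergence they also do so in $\PP$-probability.

Now, for $0\le b\le B$,
\begin{equation}\label{eq:T}
T_{n,l}^b(v)=\frac{c_l^T\Sigma_n^{-1}\,n^{-1/2}X_n^TE_n^b(v)}{\hat\sigma_n^b(v)\sqrt{c_l^T\Sigma_n^{-1}c_l}} .
\end{equation}
Consider the numerators. The arrays $(x_ig(u_i^b))_{0\le b\le B}$ are i.i.d.\ in $i$. Since the labels are independent of each other and of $x_i$, the $B+1$ blocks are centred and uncorrelated, each with covariance $\cc_\epsilon\Sigma_X$. By the central limit theorem, the sums $n^{-1/2}X_n^T\tilde E_n^b$ converge jointly to independent $\cG(0,\cc_\epsilon\Sigma_X)$ fields. By \eqref{eq:close}, so do the $n^{-1/2}X_n^TE_n^b$.

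For the denominators, when $b\ge1$,
\[
\bigl|\hat\sigma_n^b(v)-n^{-1/2}\|(I_n-J_n)\tilde E_n^b(v)\|\bigr|\le\|n^{-1/2}D_n^b\| .
\]
The subtracted term is the standard deviation of an i.i.d.\ sample, so $\hat\sigma_n^b(v)\to\sigma(v)$ in probability. When $b=0$ the same limit follows from \eqref{eq:proj}, because $(n-r_n)\hat\sigma_n^2(v)=\|E_n(v)\|^2-\|P_nE_n(v)\|^2$. Slutsky's lemma, applied to \eqref{eq:T}, completes the proof. \qed

\section{Proofs for the main text}

\subsection{Proof of Lemma \ref{lem:interp}}

We have $|R_k(\lambda)\cap\cN|\ge k$ exactly when $k\le|\cN|$ and the $k$th smallest null $p$-value is at most $t_k(\lambda)$. So (i) and (ii) are equivalent. The inequality $|H\cap\cN|\le|H\setminus R_k(\lambda)|+|R_k(\lambda)\cap\cN|$ shows that (ii) implies (iii). Taking $H=\cN$ in (iii) gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{A:main}

Write $W_n=f_\cN(p_n)=f_\cN(p_n^0)$ and $W_n^b=f_H(p_n^b)$ for $b\ge1$, and let
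\[
U_n=\PP^*(W_n^1<W_n).
\]

\emph{The limit in $B$.} The event $W_n\le\lambda^*_{\alpha,n,B}(H)$ says that fewer than $\alpha B$ of $W_n^1,\dots,W_n^B$ lie strictly below $W_n$. Given $\cD$, the number that do is binomial with parameters $B$ and $U_n$. Hence
\begin{equation}\label{eq:binom}
\PP\bigl(W_n\le\lambda^*_{\alpha,n,B}(H)\bigr)=\EE\,\psi_B(U_n),\qquad
\psi_B(u):=\PP\bigl(\mathrm{Bin}(B,u)<\alpha B\bigr).
\end{equation}
As $B\to\infty$, $\psi_B(u)$ tends to $1$, $\frac12$ or $0$ according as $u<\alpha$, $u=\alpha$ or $u>\alpha$. So \eqref{eq:binom} converges to
\begin{equation}\label{eq:inner}
\PP(U_n<\alpha)+\tfrac12\PP(U_n=\alpha).
\end{equation}

\emph{The limit in $n$.} Let $\pi^b=2-2\Phi(|G^b|)$, where $\Phi$ is the standard normal CDF. Since $\Phi_{n-r_n}\to\Phi$ uniformly, Theorem \ref{thm:joint} and the continuous mapping theorem show that $W_n,W_n^1,\dots,W_n^B$ converge jointly to the independent variables
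\[
W=f_\cN(\pi^0),\qquad W^b=f_H(\pi^b)\quad(1\le b\le B).
\]
These have no atoms. Indeed each of them always equals one of finitely many variables $t_k^{-1}(\pi_l^b(v))$, and every $\pi_l^b(v)$ is uniform. So ties have probability zero in the limit, and the CDF $F$ of $W^1$ is continuous. For every $B\geq1$, conditional independence now gives
\begin{equation}\label{eq:moments}
\EE\,U_n^B=\PP\Bigl(\max_{1\le b\le B}W_n^b<W_n\Bigr)\longrightarrow
\PP\Bigl(\max_{1\le b\le B}W^b<W\Bigr)=\EE\,F(W)^B .
\end{equation}
On $[0,1]$, convergence of moments implies convergence in distribution, by the Weierstrass theorem. Thus $U_n\convd F(W)$.

By \eqref{eq:mono}, $F(W)\ge F(f_H(\pi^0))$, with equality if $H=\cN$, and the right-hand side is uniform on $[0,1]$. So $\PP(F(W)<\alpha)\le\alpha$, with equality if $H=\cN$.

Finally, \eqref{eq:inner} converges to $\PP(F(W)<\alpha)$ provided that $F(W)$ has no atom at $\alpha$. The support of $W^1$ is an interval, being the closure of a continuous image of the support of $G^1$, which is a linear subspace. Hence $F$ takes the value $\alpha$ at only one point, and $W$ has no atom there. \qed

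\subsection{Proof of Theorem \ref{thm:step}}

We follow \citet[Proposition 4.5]{BNR}, as DTN do. Abbreviate $\lambda^*_{\alpha,n,B}$ to $\lambda^*$ and suppose that $f_\cN(p_n)>\lambda^*(\cN)$. If $\cN\subset H^{(j-1)}$ then, by \eqref{eq:mono},
\[
\lambda^*(H^{(j-1)})\le\lambda^*(\cN)<f_\cN(p_n)\le t_1^{-1}\Bigl(\min_{(l,v)\in\cN}p_{n,l}(v)\Bigr),
\]
so $\cN\subset H^{(j)}$. By induction $\cN\subset\hat H_n$, and hence $\lambda^*(\hat H_n)\le\lambda^*(\cN)<f_\cN(p_n)$. This shows that
\begin{equation}\label{eq:oracle}
\{f_\cN(p_n)\le\lambda^*(\hat H_n)\}\subset\{f_\cN(p_n)\le\lambda^*(\cN)\}.
\end{equation}
Now apply Theorem \ref{thm:main} with $H=\cN$. \qed

\subsection{Proof of Theorem \ref{thm:as}}

Fix values of $(x_i,u_i^0)_{i\geq1}$ for which $\Sigma_n\to\Sigma_X$ and $\Delta_n\to0$. Since $\tilde E_n^b$ is independent of $\cD$, the argument in Appendix \ref{A:joint} shows that $\hat\sigma_n^b\to\sigma$ and $n^{-1/2}X_n^TD_n^b\to0$ in $\PP^*$-probability. It remains to treat $n^{-1/2}X_n^T\tilde E_n^b$ with the $x_i$ held fixed.

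Its characteristic function at $\Theta\in\RR^{p\times V}$ is $\prod_{i\le n}\varphi(\theta_i)$, where $\varphi$ is the characteristic function of $\epsilon_1$ and $\theta_i=n^{-1/2}\Theta^Tx_i$. As $\tr\Sigma_n$ converges, $\|x_n\|^2/n\to0$. So $\max_{i\le n}\|\theta_i\|\to0$, while $\sum_{i\le n}\|\theta_i\|^2$ stays bounded. Regard $\cc_\epsilon$ as a $V\times V$ matrix. The expansion $\log\varphi(\theta)=-\frac12\theta^T\cc_\epsilon\theta+o(\|\theta\|^2)$ gives
\[
\prod_{i\le n}\varphi(\theta_i)\to\exp\bigl\{-\tfrac12\tr(\cc_\epsilon\Theta^T\Sigma_X\Theta)\bigr\},
\]
which is the characteristic function of $\cG(0,\cc_\epsilon\Sigma_X)$.

Slutsky's lemma, applied to $\sqrt n(\hat\beta_n^b-\hat\beta_n)=\Sigma_n^{-1}n^{-1/2}X_n^TE_n^b$ and to \eqref{eq:T}, gives the stated limits under $\PP^*$. The law of $E_n^b$ under $\PP^*$ depends only on the data, so these limits also hold conditionally on the data. \qed

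\section{Further Theory}

\subsection{The number of bootstraps}

The formula \eqref{eq:binom} also gives a statement that is uniform in $B$. For earlier results of this kind see \citet{Hall} and \citet{PK}.

\begin{proposition}\label{prop:B}
As $n\to\infty$,
\[
\sup_{B\ge1,\;0<\alpha<1}\Bigl|\PP\bigl(f_\cN(p_n)\le\lambda^*_{\alpha,n,B}(\cN)\bigr)-\frac{\lceil\alpha B\rceil}{B+1}\Bigr|\to0 .
\]
\end{proposition}

\begin{proof}
Take $H=\cN$ in Appendix \ref{A:main}. The CDF $C_n$ of $U_n$ converges to the uniform CDF, and it does so uniformly because the limit is continuous. Let $\xi$ be the $\lceil\alpha B\rceil$th smallest of $B$ independent uniform variables, independent of $U_n$. Then $\psi_B(u)=\PP(u\le\xi)$, so \eqref{eq:binom} equals $\EE\,C_n(\xi)$. This differs from $\EE\,\xi=\lceil\alpha B\rceil/(B+1)$ by at most $\sup_{0\le u\le1}|C_n(u)-u|$.
\end{proof}

By \eqref{eq:mono} and \eqref{eq:oracle}, the single-step and step-down procedures therefore control the JER asymptotically along any sequence $B_n\to\infty$. They also do so for fixed $B$ whenever $\lceil\alpha B\rceil\le\alpha(B+1)$. This includes the values $B=100$ and $\alpha=0.1$ used in DTN's simulations.

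\subsection{Centring the residuals}\label{A:centre}

Take $p=V=L=K=1$, $c_1=1$, $\beta=0$, $x_1\sim N(1,1)$ and $\epsilon_1\sim N(0,1)$. DTN's assumptions hold in this example. Let $\bar e$ be the mean of the uncentred residuals and $\bar x$ the mean of the $x_i$. Resampling without centring leaves $\hat\sigma_n^b$ unchanged and adds $\delta_n/\hat\sigma_n^b$ to $T_n^b$, where $\delta_n=\sqrt n\,\bar e\,\bar x/\sqrt{\Sigma_n}$.

Given $X_n$, the variable $\sqrt n\,\bar e$ is $N(0,1-\bar x^2/\Sigma_n)$ and is independent of $\hat\beta_n$. Hence $\delta_n\convd\delta\sim N(0,1/4)$, with $\delta$ independent of the limit of $T_n$. The bootstrap law thus carries a random shift that does not vanish, and the conclusion of Theorem \ref{thm:as} fails. The equality in Theorem \ref{thm:main} fails too, because the quantiles of $|N(\delta,1)|$ strictly exceed those of $|N(0,1)|$ when $\delta\neq0$.

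\end{document}
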